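\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Obs}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A Direct Proof of the Local Exact Controllability to the Trajectories of the Korteweg--de Vries--Burgers Equation with Mixed Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Korteweg--de Vries--Burgers equation on an interval, with homogeneous Dirichlet and periodic Neumann boundary conditions. The diffusion coefficient is a measurable function of time that lies between two positive constants. Cerpa, Montoya and Zhang showed that an $L^2$ control, supported in any given nonempty open set, drives the solution exactly onto a given uncontrolled trajectory of finite energy, provided the initial states are close in $L^2$. We give a short, self-contained proof of this theorem. The controlled solution is constructed by one iteration, whose convergence follows from a Gaussian bound for the scalar equation $z'=rz+h$. The proof uses no observability inequality, no duality, no regularity theory for the boundary value problem beyond the energy estimate, and no inverse mapping theorem.
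\end{abstract}

\begin{keyword}
Korteweg--de Vries--Burgers equation, controllability to trajectories, Gaussian weights, successive approximations.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Korteweg--de Vries (KdV) equation describes long waves in shallow water as a balance between dispersion and nonlinear transport. Adding the viscous term of the Burgers equation gives the Korteweg--de Vries--Burgers (KdVB) equation.

The internal controllability of the KdV equation was studied by Russell and Zhang \cite{RZ} on the torus, and its boundary controllability on an interval by Rosier \cite{R97}. Local controllability to trajectories was obtained by Rosier \cite{R04} and by Glass and Guerrero \cite{GG} with a Dirichlet control at the left endpoint, and by Capistrano-Filho, Pazoto and Rosier \cite{CPR} with a control in an arbitrary subinterval. The last result was recently extended to moving intervals \cite{CG}. The works \cite{R04,GG,CPR,CG} all rely on a global Carleman inequality and duality, in the manner of Fursikov and Imanuvilov \cite{FI}. For the Burgers equation we refer to \cite{FI,FG}, and for the KdVB equation on unbounded domains to \cite{Ga}.

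Let $L,T>0$, let $Q=(0,L)\times(0,T)$, and let $\omega\subset(0,L)$ be open and nonempty. We study the control system
\begin{equation}\label{control}
\left\{
\begin{array}{lll}
y_t+y_{xxx}-\nu(t)y_{xx}+yy_x=v1_{\omega\times(0,T)} &\mbox{in}& Q,\\
y(0,t)=y(L,t)=0,\quad y_x(0,t)=y_x(L,t) &\mbox{on}& (0,T),\\
y(\cdot,0)=y_0 &\mbox{in}& (0,L).
\end{array}\right.
\end{equation}
As in the work of Cerpa, Montoya and Zhang \cite{CMZ}, the coefficient $\nu$ is only assumed to satisfy
\begin{equation}\label{nu}
\nu\in L^\infty(0,T),\qquad 0<\nu_0\le\nu(t)\le\mu\quad\mbox{for a.e. }t,
\end{equation}
for some constants $\nu_0$ and $\mu$. Solutions are real valued and belong to the energy space
\[
Y:=C([0,T];L^2(0,L))\cap L^2(0,T;H^1_0(0,L));
\]
see Definition \ref{def}. A \emph{trajectory} is a solution $\overline y\in Y$ of \eqref{control} with $v=0$ and some initial state $\overline y_0\in L^2(0,L)$. The system is \emph{locally exactly controllable to the trajectories} if, for each trajectory, every $y_0$ close enough to $\overline y_0$ can be driven to $\overline y(\cdot,T)$ at time $T$.

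This property is the main theorem of \cite{CMZ}. The proof given there develops an $H^s$ theory, $0\le s\le3$, for the linearized system, and derives a global Carleman inequality for its adjoint. The local terms that contain derivatives are removed by interpolation and a bootstrap up to $H^3$. A second Carleman inequality and the Lax--Milgram lemma then give linear null controllability in weighted spaces, and an inverse mapping theorem handles the nonlinearity. We know of no other proof. Our purpose is to prove the same theorem without any of these steps.

We use the following notation. The norm of $L^q(0,L)$ is $|\cdot|_q$, and $(\cdot,\cdot)$ is the scalar product of $L^2(0,L)$. The norm of $L^2(Q)$ is $\|\cdot\|$, and that of $L^p(0,T;L^q(0,L))$ is $\|\cdot\|_{p,q}$. For integers $n\ge0$ we put
\[
P:=\partial_t+\partial_x^3,\qquad \rho_n(x):=e^{-nx^2},\qquad
[w]_n:=\|\rho_nw\|_{\infty,\infty}+\|\rho_nw_x\|_{2,\infty}+\|\rho_nw_{xx}\|,
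\]
and we introduce the Banach space
\[
X:=\{w\in C(\overline Q)\cap L^2(0,T;H^2(0,L)):\ Pw\in L^2(Q)\},\qquad \|w\|_X:=[w]_0+\|Pw\|.
\]
Its closed subspaces defined by $w=w_x=0$ at $x=0$, respectively at $x=L$, are denoted by $X_0$ and $X_L$.

The proof has two parts.
\begin{enumerate}
\item[i)] We first solve $Pg=f$ with two conditions at $x=0$ and no condition in time. After a Fourier transform in $t$ this is an ordinary differential equation with constant coefficients, and an explicit formula gives the following estimate.

\begin{teo}\label{airy}
There is an absolute constant $C_0$ such that, for every integer $n\ge1$ and every $f\in L^2(Q)$, the equation $Pg=f$ has a solution $g\in X_0$ with
\begin{equation}\label{airy.est}
[g]_n+n^{5/4}\|\rho_ng\|\le C_0\,n^{-1/4}\|\rho_nf\|.
\end{equation}
\end{teo}

\item[ii)] We then join $y_0$ to the trajectory by a cutoff in time. This leaves a small error supported in $T/3\le t\le2T/3$, which we remove by applying Theorem \ref{airy} with $n=1,2,3,\dots$ The $n$th correction is cut off in a time layer of width proportional to $n^{-5/4}$. These widths are summable, so the corrections never reach $t=0$ or $t=T$. By \eqref{airy.est}, the cutoff, the diffusion and the convection produce a new error whose weighted norm is at most $Cn^{-1/4}$ times that of the previous one. The resulting factorial decay outweighs the exponential cost $e^{nL^2}$ of removing the weight. We do this once from each endpoint, glue the two results inside $\omega$, and obtain the main theorem.

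\begin{teo}[{\cite[Theorem 1.2]{CMZ}}]\label{main}
Let $L,T>0$, let $\omega\subset(0,L)$ be open and nonempty, and assume \eqref{nu}. For every trajectory $\overline y\in Y$ there are $\delta,C>0$ with the following property. If $y_0\in L^2(0,L)$ and $|y_0-\overline y_0|_2\le\delta$, then there is a control $v\in L^2(0,T;L^2(\omega))$, of norm at most $C|y_0-\overline y_0|_2$, for which \eqref{control} has a solution $y\in Y$ with
\[
y(\cdot,T)=\overline y(\cdot,T)\quad\mbox{in }(0,L).
\]
\end{teo}
\end{enumerate}

Several ingredients come from earlier work. Controlling an equation by solving a forced problem with compact support in time goes back to Jones \cite{Jo} and Littman \cite{Li}. The result closest to our Proposition \ref{onesided} is due to Rosier \cite{R00}, who solves the forced linear KdV equation in $L^2$ with a slightly enlarged time support, by a Carleman inequality and duality; see \cite{RE} for a KdVB version. Correcting a cutoff between two uncontrolled solutions is also the starting point of \cite{ZL}, again with a Carleman inequality. A construction without duality, for a linear KdV equation with constant coefficients, is the flatness method of \cite{MRRR}. Gluing two solutions inside the control region is a standard device.

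Transforming in time is usual for KdV boundary value problems \cite{BSZ}. Partial fractions are used to prove weighted estimates for $P$ and its higher order analogues in unique continuation \cite{EKPV,Is}. Lemma \ref{ode} is an elementary relative of Tr\`eves' inequality with Gaussian weights \cite{Tr}, and it is the only place where the convexity behind Carleman inequalities appears. Finally, a growing parameter is combined with summable time steps in the method of Lebeau and Robbiano \cite{LR}; see the survey \cite{Ma}. There the time intervals are consecutive and the gain comes from dissipation, whereas here they are nested and the gain comes from the weight. What we believe to be new is the combination of Theorem \ref{airy} with the iteration of Section \ref{sec.iteration}.

Section \ref{sec.wp} contains the energy estimate and one application of the contraction principle. Theorem \ref{airy} is proved in Section \ref{sec.airy}. The iteration is carried out in Section \ref{sec.iteration}, and Theorem \ref{main} is deduced in Section \ref{sec.main}. Only textbook results are used without proof.

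\section{Well--posedness}\label{sec.wp}

\subsection{Linear case}

We give $Y$ the norm
\[
\|u\|_Y:=\sup_{0\le t\le T}\Bigl(\mu|u(t)|_2^2+\mu^2\int_0^t|u_x(s)|_2^2\,ds\Bigr)^{1/2}.
\]
Since $|\psi|_\infty\le\sqrt L\,|\psi'|_2$ for $\psi\in H^1_0(0,L)$, all $b,u\in Y$ satisfy
\begin{equation}\label{product}
\|u\|_{\infty,2}\le\mu^{-1/2}\|u\|_Y,\qquad \|u_x\|\le\mu^{-1}\|u\|_Y,\qquad \|bu\|\le\sqrt{L/\mu}\,\|b_x\|\,\|u\|_Y.
\end{equation}
The Neumann condition is understood in the usual weak sense, through the test space
\[
\mathcal D:=\{\varphi\in H^3(0,L)\cap H^1_0(0,L):\ \varphi'(0)=\varphi'(L)\}.
\]

\begin{definition}\label{def}
Let $F\in L^2(0,T;H^{-1}(0,L))$. A function $u\in Y$ is a weak solution of $Pu=F$, with the boundary conditions of \eqref{control}, if
\begin{equation}\label{weak}
(u(t),\varphi)=(u(0),\varphi)+\int_0^t\bigl((u,\varphi''')+\langle F,\varphi\rangle\bigr)\,ds\qquad\mbox{for all }\varphi\in\mathcal D,\ t\in[0,T].
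\end{equation}
\end{definition}

For equations such as \eqref{control}, the diffusion and convection terms are included in $F$. They belong to $L^2(0,T;H^{-1}(0,L))$ by \eqref{product}.

\begin{proposition}\label{linear}
For $u_0\in L^2(0,L)$ and $\Phi\in L^2(Q)$, the equation $Pu-\mu u_{xx}=\Phi_x$ has a unique weak solution with $u(0)=u_0$, and
\begin{equation}\label{energy}
\|u\|_Y\le\sqrt\mu\,|u_0|_2+\|\Phi\|.
\end{equation}
\end{proposition}

\begin{proof}
The operator $A:=-\partial_x^3+\mu\partial_x^2$ with domain $\mathcal D$ satisfies $(A\varphi,\varphi)=-\mu|\varphi'|_2^2$. Hence $I-A$ is injective. It is then onto $L^2(0,L)$, being a third order ordinary differential operator with three boundary conditions. By the Lumer--Phillips theorem, $A$ generates a contraction semigroup. So for $u_0\in\mathcal D$ and $\Phi\in C_c^\infty(Q)$ there is a solution in $C^1([0,T];L^2(0,L))\cap C([0,T];\mathcal D)$; see \cite[Chapters 1 and 4]{Pa}. It satisfies \eqref{weak} and
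\[
\mu\frac{d}{dt}|u|_2^2+2\mu^2|u_x|_2^2=-2\mu(\Phi,u_x)\le|\Phi|_2^2+\mu^2|u_x|_2^2,
\]
which gives \eqref{energy}. General data follow by density.

For uniqueness, let $u$ be a weak solution with zero data and put $U(t):=\int_0^tu\,ds\in H^1_0(0,L)$. Taking $\varphi\in C_c^\infty(0,L)$ in \eqref{weak} gives $-U_{xxx}+\mu U_{xx}=u$, so $U(t)\in H^3(0,L)$. A general $\varphi\in\mathcal D$ then gives $U_x(0,t)=U_x(L,t)$. Thus $U(t)\in\mathcal D$ and $\frac{d}{dt}|U|_2^2=2(AU,U)\le0$, whence $U=0$.
\end{proof}

\subsection{Nonlinear case}

Put $\kappa:=\nu_0/(3\mu)$, so that $|\nu-\mu|\le(1-3\kappa)\mu$. The factor $\eta$ in the next statement will be the time cutoff of Section \ref{sec.main}.

\begin{proposition}\label{nonlinear}
Assume \eqref{nu}. Let $\eta:[0,T]\to[0,1]$ be smooth, and let $\overline y\in Y$ satisfy
\begin{equation}\label{short}
\sqrt{L/\mu}\,\|\overline y_x\|\le\kappa.
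\end{equation}
If $|u_0|_2\le\kappa^2\mu/\sqrt L$, then the equation
\begin{equation}\label{eq.u}
Pu-\nu u_{xx}+\bigl(\overline yu+\tfrac12\eta u^2\bigr)_x=0
\end{equation}
has a weak solution with $u(0)=u_0$ and $\|u\|_Y\le R:=\kappa^{-1}\sqrt\mu\,|u_0|_2$.
\end{proposition}

\begin{proof}
Let $\Lambda(u)$ be the solution given by Proposition \ref{linear} for $u_0$ and $\Phi(u):=(\nu-\mu)u_x-\overline yu-\frac12\eta u^2$. We have
\[
\Phi(u)-\Phi(\tilde u)=(\nu-\mu)(u-\tilde u)_x-\bigl(\overline y+\tfrac12\eta(u+\tilde u)\bigr)(u-\tilde u).
\]
On the closed ball of radius $R$ in $Y$, \eqref{product} and \eqref{short} show that $\Phi$ is Lipschitz into $L^2(Q)$ with constant
\[
(1-3\kappa)+\kappa+\sqrt L\,\mu^{-3/2}R\le1-\kappa.
\]
By \eqref{energy}, $\Lambda$ has the same Lipschitz bound there, and $\|\Lambda(u)\|_Y\le\kappa R+(1-\kappa)R=R$. Its fixed point solves \eqref{eq.u}.
\end{proof}

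\begin{Obs}
The same estimate shows that \eqref{control} has at most one solution in $Y$. The difference $d$ of two solutions solves $Pd-\mu d_{xx}=((\nu-\mu)d_x-bd)_x$, where $b$ is their mean. Divide $[0,T]$ into finitely many intervals on which $b$ satisfies \eqref{short}. On each of them in turn, $\|d\|_Y\le(1-2\kappa)\|d\|_Y$, so $d=0$.
\end{Obs}

\section{Weighted inequality}\label{sec.airy}

In this section we prove Theorem \ref{airy}. We fix $n\ge1$ and write $\rho=\rho_n$. Functions may be complex valued, and $C$ denotes absolute constants. For $r\in\mathbb C$, let $x_r$ be the point where the concave function
\[
q(x):=x\operatorname{Re}r-nx^2
\]
attains its maximum on $[0,L]$. Note that $x_r=0$ if $\operatorname{Re}r\le0$.

\begin{lema}\label{ode}
If $z\in H^1(0,L)$ and $z'=rz+h$, then
\begin{equation}\label{ode.est}
|\rho z|_\infty+n^{1/4}|\rho z|_2\le C\bigl(|(\rho z)(x_r)|+n^{-1/4}|\rho h|_2\bigr).
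\end{equation}
\end{lema}

\begin{proof}
If $\xi$ lies in the closed interval with endpoints $x_r$ and $x$, then $q'(\xi)(x-\xi)\le0$. Therefore
\[
\frac{\rho(x)}{\rho(\xi)}\,|e^{r(x-\xi)}|=e^{q(x)-q(\xi)}=e^{q'(\xi)(x-\xi)-n(x-\xi)^2}\le e^{-n(x-\xi)^2}.
\]
Inserting this in the formula $z(x)=e^{r(x-x_r)}z(x_r)+\int_{x_r}^xe^{r(x-\xi)}h(\xi)\,d\xi$, we get
\[
|(\rho z)(x)|\le e^{-n(x-x_r)^2}|(\rho z)(x_r)|+\int_0^Le^{-n(x-\xi)^2}|(\rho h)(\xi)|\,d\xi.
\]
The function $e^{-nx^2}$ has norm $Cn^{-1/2}$ in $L^1(\mathbb R)$ and $Cn^{-1/4}$ in $L^2(\mathbb R)$. So \eqref{ode.est} follows from Young's convolution inequality.
\end{proof}

Applying the lemma with $r=0$, first to $\psi'$ and then to $\psi$, we obtain
\begin{equation}\label{poincare}
|\rho\psi'|_\infty+|\rho\psi|_\infty+n|\rho\psi|_2\le C|\rho\psi''|_2\qquad\mbox{if }\psi\in H^2(0,L),\ \psi(0)=\psi'(0)=0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{airy}]
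\textit{Step 1. An explicit solution.} Let
\[
\hat f(x,\tau):=\frac1{\sqrt{2\pi}}\int_0^Te^{-it\tau}f(x,t)\,dt,\qquad m(\tau):=|\rho\hat f(\cdot,\tau)|_2,
\]
so that $\|m\|_{L^2(\mathbb R)}=\|\rho f\|$. Fix $\tau\ne0$ and let $\sigma$ be its real cube root. The roots of $r^3=-i\tau$ are
\[
r_1=i\sigma,\qquad r_2=\tfrac12\bigl(-\sqrt3\,|\sigma|-i\sigma\bigr),\qquad r_3=\tfrac12\bigl(\sqrt3\,|\sigma|-i\sigma\bigr).
\]
Only $r_3$ has positive real part, so $x_{r_1}=x_{r_2}=0$. Define first $z_3$, and then $z_1$ and $z_2$, by
\[
z_j'=r_jz_j+\hat f(\cdot,\tau),\qquad z_3(x_{r_3})=0,\qquad z_1(0)=z_2(0)=z_3(0).
\]
Put $G:=\frac13\sum_jr_j^{-2}z_j$. Since $\sum_jr_j^{-2}=\sum_jr_j^{-1}=0$, differentiation in $x$ gives
\[
G'=\tfrac13\sum_jr_j^{-1}z_j,\qquad G''=\tfrac13\sum_jz_j,\qquad G'''=\tfrac13\sum_jr_jz_j+\hat f=-i\tau G+\hat f.
\]
The three values $z_j(0)$ are equal, so $G(0)=G'(0)=0$.

\medskip\noindent\textit{Step 2. Estimates at a fixed frequency.} Lemma \ref{ode} gives
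\begin{equation}\label{zj}
|\rho z_j|_\infty+n^{1/4}|\rho z_j|_2\le Cn^{-1/4}m(\tau)
\end{equation}
for $j=3$. As $\rho(0)=1$, this implies $|z_3(0)|\le Cn^{-1/4}m(\tau)$, and the lemma then gives \eqref{zj} for $j=1,2$ as well. Consequently
\begin{equation}\label{G}
|\rho G''|_2\le Cn^{-1/2}m(\tau),\qquad (1+|\tau|^{2/3})\,|\rho G|_\infty\le Cn^{-1/4}m(\tau).
\end{equation}
In the second inequality, $|\tau|^{2/3}|\rho G|_\infty$ is bounded by \eqref{zj}, because $|r_j|^2=|\tau|^{2/3}$, and $|\rho G|_\infty$ is bounded by \eqref{poincare} and the first inequality.

\medskip\noindent\textit{Step 3. Return to the time variable.} The function $G$ depends continuously on $\tau\ne0$, with values in $H^2(0,L)$. Since $(1+|\tau|^{2/3})^{-1}\in L^2(\mathbb R)$, the estimates \eqref{G} show that $G\in L^2(\mathbb R;H^2(0,L))\cap L^1(\mathbb R;C([0,L]))$. Let $g$ be the restriction to $Q$ of its inverse Fourier transform in $\tau$. By Step 1, $Pg=f$ and $g\in X_0$. From \eqref{G}, Plancherel's theorem and the Cauchy--Schwarz inequality,
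\[
\|\rho g_{xx}\|\le Cn^{-1/2}\|\rho f\|,\qquad
\|\rho g\|_{\infty,\infty}\le Cn^{-1/4}\int_{\mathbb R}\frac{m(\tau)\,d\tau}{1+|\tau|^{2/3}}\le Cn^{-1/4}\|\rho f\|.
\]
Finally, \eqref{poincare} applied to $g(\cdot,t)$ for almost every $t$ gives
\[
\|\rho g_x\|_{2,\infty}+n\|\rho g\|\le C\|\rho g_{xx}\|\le Cn^{-1/2}\|\rho f\|.
\]
These bounds imply \eqref{airy.est}. For real $f$, we replace $g$ by its real part.
\end{proof}

\section{Solutions with compact support in time}\label{sec.iteration}

We now solve the nonlinear equation with boundary conditions at one endpoint only. In this section $\nu$ may have any sign. Let $\nu\in L^\infty(0,T)$ and $a\in L^\infty(0,T;L^2(0,L))\cap L^2(0,T;H^1(0,L))$ satisfy
\begin{equation}\label{M}
\|\nu\|_{L^\infty(0,T)}+\|a\|_{\infty,2}+\|a_x\|\le M,
\end{equation}
and set
\[
N(w):=Pw-\nu w_{xx}+\bigl(aw+\tfrac12w^2\bigr)_x.
\]
H\"older's inequality gives
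\[
\|\rho_n(bh)_x\|\le\|b_x\|\,\|\rho_nh\|_{\infty,\infty}+\|b\|_{\infty,2}\,\|\rho_nh_x\|_{2,\infty}\qquad(n\ge0),
\]
so $N$ maps $X$ into $L^2(Q)$. Moreover, $N(w+h)-N(w)-Ph=-\nu h_{xx}+(bh)_x$ with $b=a+w+\frac12h$. Hence, whenever $w$ and $w+h$ lie in the closed unit ball of $X$,
\begin{equation}\label{lip}
\bigl\|\rho_n\bigl(N(w+h)-N(w)-Ph\bigr)\bigr\|\le(M+\sqrt L)\,[h]_n\qquad(n\ge0).
\end{equation}
In particular, $N$ is Lipschitz on that ball, with constant $1+M+\sqrt L$.

\begin{proposition}\label{onesided}
There is $K=K(L,T,M)>0$ with the following property. Assume \eqref{M}, and let $f\in L^2(Q)$ vanish for $t\notin[T/3,2T/3]$ and satisfy $K\|f\|\le1$. Then each of the spaces $X_0$ and $X_L$ contains a function $w$ such that
\[
N(w)=f\ \mbox{ in }Q,\qquad w=0\ \mbox{ for }t\notin[T/6,5T/6],\qquad \|w\|_X\le K\|f\|.
\]
\end{proposition}

\begin{proof}
\textit{Step 1. The iteration.} Define $c>0$ by $c\sum_{n\ge1}n^{-5/4}=T/6$. The intervals
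\[
J_1:=[T/3,2T/3],\qquad J_{n+1}:=J_n+[-cn^{-5/4},cn^{-5/4}]
\]
all lie in $[T/6,5T/6]$. Choose smooth functions $\theta_n(t)$ with values in $[0,1]$, equal to $1$ on $J_n$ and to $0$ outside $J_{n+1}$, such that $|\theta_n'|\le2n^{5/4}/c$.

Start from $w_1:=0$. Given $w_n\in X_0$, put $f_n:=f-N(w_n)$, let $g_n$ be the solution of $Pg_n=f_n$ given by Theorem \ref{airy} with parameter $n$, and set
\[
h_n:=\theta_ng_n,\qquad w_{n+1}:=w_n+h_n\in X_0.
\]
By induction, $w_n$ vanishes for $t\notin J_n$, and hence so does $f_n$. Thus $\theta_nf_n=f_n$, and
\begin{equation}\label{residual}
Ph_n=f_n+\theta_n'g_n,\qquad f_{n+1}=-\theta_n'g_n-\bigl(N(w_n+h_n)-N(w_n)-Ph_n\bigr).
\end{equation}

\medskip\noindent\textit{Step 2. Estimates for one correction.} Let $\varepsilon_n:=\|\rho_nf_n\|$ and $C_1:=C_0(1+2/c)$. By \eqref{airy.est},
\begin{equation}\label{step}
[h_n]_n+\|\rho_n\theta_n'g_n\|\le C_1n^{-1/4}\varepsilon_n.
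\end{equation}
Since $\rho_n\ge e^{-nL^2}$, this and the first identity in \eqref{residual} give
\begin{equation}\label{size}
\|h_n\|_X\le(1+C_1)e^{nL^2}\varepsilon_n.
\end{equation}
Let $C_2:=(1+M+\sqrt L)C_1$. Since $\rho_{n+1}\le\rho_n$, the second identity in \eqref{residual}, together with \eqref{lip} and \eqref{step}, gives
\begin{equation}\label{gain}
\varepsilon_{n+1}\le\|\rho_nf_{n+1}\|\le C_2n^{-1/4}\varepsilon_n\qquad\mbox{if }\|w_n\|_X\le1\mbox{ and }\|w_{n+1}\|_X\le1.
\end{equation}

\medskip\noindent\textit{Step 3. Convergence.} Set
\[
\gamma_n:=\frac{C_2^{\,n-1}}{((n-1)!)^{1/4}},\qquad K:=(1+C_1)\sum_{n\ge1}e^{nL^2}\gamma_n.
\]
The series converges by the ratio test. We claim that $\varepsilon_n\le\gamma_n\|f\|$ for all $n$. This holds for $n=1$. If it holds up to the index $n$, then \eqref{size} gives $\sum_{k\le n}\|h_k\|_X\le K\|f\|\le1$. So \eqref{gain} applies and proves the claim for $n+1$.

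It follows that $\sum_n\|h_n\|_X\le K\|f\|$. Hence $w_n$ converges in $X_0$ to a function $w$ which satisfies $\|w\|_X\le K\|f\|$ and vanishes for $t\notin[T/6,5T/6]$. Also
\[
\|f-N(w_n)\|\le e^{nL^2}\gamma_n\|f\|\longrightarrow0.
\]
As $N$ is continuous on the closed unit ball, $N(w)=f$.

\medskip\noindent\textit{Step 4. The other endpoint.} Write $w^*(x,t):=w(L-x,T-t)$, and likewise for the other functions. This reflection is an isometry of $X$ which exchanges $X_0$ and $X_L$, and it preserves the two time intervals in the statement. The equation $N(w)=f$ is equivalent to
\[
Pw^*+\nu^*w^*_{xx}+\bigl(a^*w^*+\tfrac12(w^*)^2\bigr)_x=-f^*.
\]
Steps 1--3, applied to $(-\nu^*,a^*,-f^*)$, give a solution $w^*\in X_0$, and then $w\in X_L$.
\end{proof}

\section{Local exact controllability to trajectories}\label{sec.main}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to reach the trajectory at some time $T_1\le T$, since we can continue with $y=\overline y$ and $v=0$. As $\overline y_x\in L^2(Q)$, we may therefore shorten $T$ and assume \eqref{short}. Put $u_0:=y_0-\overline y_0$, so that $|u_0|_2\le\delta$. Below, $C$ denotes constants independent of $y_0$ and $\delta$, and $\delta$ is decreased finitely many times.

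\medskip\noindent\textit{Step 1. Cutoff in time.} Fix a smooth $\eta:[0,T]\to[0,1]$ with $\eta=1$ on $[0,T/3]$ and $\eta=0$ on $[2T/3,T]$. For small $\delta$, Proposition \ref{nonlinear} gives a weak solution $u$ of \eqref{eq.u} with $u(0)=u_0$ and $\|u\|_Y\le C|u_0|_2\le1$. Set
\[
a:=\overline y+\eta u,\qquad f:=-\eta'u.
\]
We multiply \eqref{eq.u} by $\eta$ and add the equation of $\overline y$. Since $\frac12a^2=\frac12\overline y^2+\eta(\overline yu+\frac12\eta u^2)$, the function $a\in Y$ is a weak solution of
\begin{equation}\label{eq.a}
Pa-\nu a_{xx}+\bigl(\tfrac12a^2\bigr)_x=-f,\qquad a(0)=y_0,\qquad a(T)=\overline y(T).
\end{equation}
The function $f$ vanishes for $t\notin[T/3,2T/3]$, and $\|f\|\le C|u_0|_2$. By \eqref{product}, condition \eqref{M} holds with
\[
M:=\mu+(\mu^{-1/2}+\mu^{-1})(\|\overline y\|_Y+1),
\]
which does not depend on $y_0$. For small $\delta$, Proposition \ref{onesided} thus provides $w^0\in X_0$ and $w^L\in X_L$ with $N(w^0)=N(w^L)=f$. Both vanish near $t=0$ and $t=T$, and both have norm at most $C|u_0|_2$.

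\medskip\noindent\textit{Step 2. Cutoff in space.} Choose $\ell_1<\ell_2$ with $[\ell_1,\ell_2]\subset\omega$, and a smooth function $\chi(x)$ equal to $1$ on $[0,\ell_1]$ and to $0$ on $[\ell_2,L]$. Define
\[
w:=\chi w^0+(1-\chi)w^L,\qquad v:=N(w)-f,\qquad y:=a+w.
\]
Multiplication by $\chi$ is bounded on $X$, because $P(\chi h)=\chi Ph+3\chi'h_{xx}+3\chi''h_x+\chi'''h$. Hence $\|w\|_X\le C|u_0|_2\le1$ for small $\delta$. Since $N(0)=0$ and $N$ is Lipschitz on the unit ball, $v\in L^2(Q)$ and $\|v\|\le C|u_0|_2$. We have $w=w^0$ for $x<\ell_1$ and $w=w^L$ for $x>\ell_2$, so $v$ vanishes outside $\omega\times(0,T)$.

\medskip\noindent\textit{Step 3. Conclusion.} For almost every $t$ we have $w(\cdot,t)\in H^2_0(0,L)$. Thus $w\in Y$, and $w_t=Pw-w_{xxx}\in L^2(0,T;H^{-1}(0,L))$ satisfies
\[
\langle w_t,\varphi\rangle=(Pw,\varphi)+(w_{xx},\varphi')=(Pw,\varphi)+(w,\varphi''')\qquad\mbox{for all }\varphi\in\mathcal D.
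\]
So $w$ is a weak solution, in the sense of Definition \ref{def}, of
\[
Pw-\nu w_{xx}+\bigl(aw+\tfrac12w^2\bigr)_x=f+v,\qquad w(\cdot,0)=w(\cdot,T)=0.
\]
Adding this to \eqref{eq.a}, we find that $y\in Y$ solves \eqref{control} and that $y(\cdot,T)=\overline y(\cdot,T)$.
\end{proof}

\end{document}
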